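# Reverse Hypothesis Transfer for Privacy-preserving Knowledge Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

A small organization often hopes to learn from a large one while both keep their records private. Usually the large source publishes a differentially private model, and the small target adapts it. We show that, for convex learning, the model should travel in the opposite direction. Suppose that the target distribution has density at most $B$ with respect to the source distribution. First, we prove that the usual direction can be exponentially costly. To reach excess risk $\alpha$ in dimension $d$, either the target pays the full $\sqrt d$ price of privacy, or the source needs $B^{\Theta(1/\alpha^2)}\sqrt d$ records. We then propose that the target send a single noisy model, which the source denoises privately. The noise may be far longer than the model, yet its cost after denoising is independent of $d$. For every convex Lipschitz loss, about $\sqrt{\ln B}/(\epsilon\alpha^2)$ target records and $B\sqrt d/(\epsilon\alpha)$ source records suffice. Finally, we prove that the better of this protocol and learning alone is minimax optimal up to a factor $O(\sqrt{\ln(1/\delta)})$, even against a trusted curator holding both datasets.

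## 1 Introduction

Consider a new hospital with few patients and an established hospital with many. The new hospital needs a prediction model, and neither may expose its records. Guo et al. (2018) formulated this knowledge sharing problem with a separate privacy guarantee for each party. In their method, the source publishes private models on groups of features, and the target adapts and stacks them.

The obstacle they identified is the dimension. Privacy noise grows with the number of features, and a small target cannot absorb it. Without privacy, $O(1/\alpha^2)$ records give excess risk $\alpha$ for any convex Lipschitz loss on the unit ball. With privacy, order $\sqrt d/(\epsilon\alpha)$ are necessary. Can passing private models between the parties relieve the target of this cost?

We show that it can, and that the direction is decisive. If the source speaks first, it must prepare for every possible target. If the target speaks first, its message only has to indicate which model it needs. A model that is far too noisy to use is enough for that. The contributions are as follows:

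- We prove that any transfer consisting of one private release by the source needs $B^{\Omega(1/\alpha^2)}\sqrt d$ source records, in the worst case, before it reduces the target's $\sqrt d$ cost. The exponent is tight up to a constant (Theorem 3).
- We give an efficient private algorithm that denoises an arbitrary model. Gaussian noise of norm $\sigma\sqrt d$ then costs only $O(\sigma\sqrt{\ln B})$ in risk (Theorem 5).
- We obtain a protocol with one message from the target and one reply. Whenever a source can improve the minimax rate, this protocol matches a trusted curator (Theorems 6 and 8).

Section 2 reviews related works, Section 3 develops the approach, Section 4 establishes its optimality, and Section 5 concludes. Proofs are in the appendix.

**Notation.** Subscripts $s$ and $t$ refer to the source and the target. Norms are Euclidean, $\mathcal W$ is the unit ball of $\mathbb R^d$, and $\Pi$ is the projection onto $\mathcal W$. The letters $c,C$ denote positive absolute constants.

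## 2 Related Works

**1. Differential Privacy.** We use the standard notion (Dwork and Roth 2014).

**Definition 1.** *A mechanism $A$ is $(\epsilon,\delta)$-private if $\Pr[A(D)\in E]\le e^\epsilon\Pr[A(D')\in E]+\delta$ for all events $E$ and all $D,D'$ that differ by replacing one record.*

The source has $n_s$ records and the target has $n_t$. For $j\in\{s,t\}$ we assume $0<\epsilon_j\le1$ and $\delta_j\le(10n_j)^{-2}$. When $\delta_j>0$, put $\kappa_j=2\sqrt{\ln(1/\delta_j)}/\epsilon_j$. Our lower bounds also allow $\delta_j=0$.

We use two known facts. First, adaptive Gaussian releases with sensitivities $\Delta_r$ and standard deviations $\tau_r$ are jointly $(\epsilon_j,\delta_j)$-private if $\sum_r(\Delta_r/\tau_r)^2\le\kappa_j^{-2}$ (Bun and Steinke 2016).

Second, let $A$ be an $(\epsilon,\delta)$-private output computed from independent records. Let $z$ be one of them and $z'$ an independent copy of $z$. Swapping $z$ and $z'$ shows that, for $0\le f\le R$,
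$$\mathbb Ef(A,z')\le e^\epsilon\,\mathbb Ef(A,z)+\delta R,\qquad \mathbb Ef(A,z)\le e^\epsilon\,\mathbb Ef(A,z')+\delta R.\tag{1}$$

**2. Privacy-Preserving Convex Learning.** The following assumption includes logistic regression with bounded features.

**Assumption 1.** *For each record $z$, the loss $\ell(\cdot,z)$ is convex on $\mathcal W$ and has a measurable subgradient $g(w,z)$ with $\|g(w,z)\|\le1$.*

Write $F_P(w)=\mathbb E_{z\sim P}\ell(w,z)$ and $F_P^*=\min_{\mathcal W}F_P$. For a dataset $D$ of size $n$, define
$$\hat w=\arg\min_{w\in\mathcal W}\ \frac1n\sum_{z\in D}\ell(w,z)+\frac\lambda2\|w\|^2.\tag{2}$$

**Proposition 1.** (Chaudhuri, Monteleoni, and Sarwate 2011; Shalev-Shwartz et al. 2010) *Replacing one record moves $\hat w$ by at most $2/(\lambda n)$. If $D\sim P^n$, then $\mathbb EF_P(\hat w)-F_P^*\le\lambda/2+2/(\lambda n)$.*

**Proposition 2.** (Bassily et al. 2019) *The target alone can privately attain expected excess risk $O(1/\sqrt{n_t}+\kappa_t\sqrt d/n_t)$.*

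The factor $\sqrt d$ is necessary in general. Unconstrained generalized linear models are a known exception (Song et al. 2021).

**3. Hypothesis Transfer Learning.** In hypothesis transfer, the target receives source models instead of source data (Kuzborskij and Orabona 2013). Guo et al. (2018) made both stages private, without a risk bound for the final model. Later works study private transfer for particular regression and classification models, assuming that the two tasks are similar (Li et al. 2024; Auddy, Cai, and Chakraborty 2024; Kovačević et al. 2026). Here the two labeling rules may be unrelated.

**4. Learning with Auxiliary Data.** The closest work is Ullah et al. (2024). Using public unlabeled data from the target distribution, they obtain the optimal dimension-free rate $\tilde O(1/\sqrt{\epsilon n})$ for generalized linear models. They also treat classes of bounded fat-shattering dimension. This does not give dimension-free rates for general convex losses, which lack dimension-free uniform convergence (Feldman 2016).

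Public data has also been used under assumptions on gradient subspaces (Zhou, Wu, and Banerjee 2021) and density ratios (Block et al. 2024). Beimel, Nissim, and Stemmer (2015) showed that private unlabeled data can replace labeled data in classification, when one curator holds both. In all these works, one algorithm can read both datasets. Our parties see only each other's private messages.

## 3 The Proposed Approach

The source holds $S\sim Q^{n_s}$, and the target independently holds $D\sim P^{n_t}$.

**Assumption 2.** *For a known $B\ge2$, we have $P(E)\le BQ(E)$ for every event $E$.*

For example, suppose that labels take $k$ values and that the density ratio of the features is at most $B_0$. The source can replace its labels by uniformly random ones, which gives $B=kB_0$ for every target labeling rule. We write
$$L=3+\ln B,\qquad N_t=\epsilon_tn_t,\qquad N_s=\epsilon_sn_s/B.$$

A method outputs a model $\bar w\in\mathcal W$. It knows the loss and the parameters above, but not $P$ or $Q$. Its *error* is the supremum of $\mathbb EF_P(\bar w)-F_P^*$ over all pairs satisfying Assumption 2. We compare three kinds of methods.

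- **Forward.** The source sends one $(\epsilon_s,\delta_s)$-private message. For every such message, the target computes $\bar w$ with $(\epsilon_t,\delta_t)$-privacy.
- **Reverse.** The target sends one private message, and the source privately computes $\bar w$, with the same budgets.
- **Curator.** One algorithm reads both datasets. Only $\bar w$ must be private, with the respective budget for each dataset. This includes all private interactive protocols.

### 3.1 First Attempt: From the Source to the Target

A forward message may contain pretrained models, feature importances, synthetic data or anything else. The next theorem applies to all of these.

**Theorem 3.** *Let $0<\alpha\le1/100$ and $d\ge\alpha^{-2}\ln B$.*

*(a) There is a loss satisfying Assumption 1 for which every forward protocol with error at most $\alpha$ has*
$$N_t\ge c\,\frac{\sqrt d}{\alpha}\qquad\text{or}\qquad N_s\ge c\,B^{c/\alpha^2}\,\frac{\sqrt d}{\alpha}.$$

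*(b) For every loss satisfying Assumption 1, some forward protocol has error at most $\alpha$ whenever $N_t\ge C\alpha^{-4}\ln B$ and $N_s\ge B^{C/\alpha^2}\sqrt{d\ln(1/\delta_s)}$.*

The first alternative in (a) is the privacy cost that the target pays with no source at all. The hard loss is piecewise linear and has long records. A polynomial penalty already appears for linear models.

**Proposition 4.** *Let $B=2$ and $\alpha\le1/10$. For the loss $-y\langle w,x\rangle$ with $\|x\|\le1$ and $y=\pm1$, every forward protocol with error at most $\alpha$ has $N_t\ge c\sqrt d/\alpha$ or $N_s\ge c\sqrt d/\alpha^2$.*

**Overview of proposed method.** The source wastes its budget because it does not know which model is wanted. We therefore let the target send $\hat w$ plus Gaussian noise. The noise is small in each direction, although its norm grows with $\sqrt d$. The source's task is to turn this message into a usable model.

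### 3.2 Building Block: Denoising a Model

Let $u\in\mathcal W$ be an unknown model. Call $v_1,\dots,v_T$ *hints for $u$ of scale $\nu$* if they are independent of each other and of $S$, have mean $u$, and satisfy
$$\mathbb E\exp\langle h,v_r-u\rangle\le\exp(\nu^2\|h\|^2/2)\quad\text{for all }h\in\mathbb R^d.$$

In high dimension, the hints do not locate $u$, and $\ell(v_r,z)$ may be far from $\ell(u,z)$. However, convexity gives
$$\ell(w,z)-\ell(u,z)\le\langle g(w,z),w-u\rangle.\tag{3}$$
The right side is linear in $u$, so a fresh hint estimates it without bias and with variance at most $\nu^2$. Algorithm 1 sums these estimates into a score for each source record. A high score means that the record may prefer $u$ to the iterates, and such records receive more weight.

> **Algorithm 1** Denoise$(S,v_1,\dots,v_T,\nu)$
>
> **Require:** source data $S$, and $T\ge4B^2$ hints of scale $\nu$.
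>
> 1. Set $V=\nu^2/2+4$, $\eta=\sqrt{L/(VT)}$, $\tau=2B\kappa_s\sqrt T/n_s$ and $\beta=(T(B^2+d\tau^2))^{-1/2}$.
> 2. Set $w_1=0$ and $\Theta_1(z)=0$ for all $z$.
> 3. **For** $r=1,\dots,T$:
>    - $G_r=\frac1{n_s}\sum_{z\in S}\min\{e^{\Theta_r(z)},B\}\,g(w_r,z)$;
>    - $w_{r+1}=\Pi\big(w_r-\beta(G_r+\tau\zeta_r)\big)$, with fresh $\zeta_r\sim\mathcal N(0,I)$;
>    - $\Theta_{r+1}(z)=\Theta_r(z)+\eta\langle g(w_r,z),w_r-v_r\rangle-\eta^2V$.
> 4. **Return** $\bar w=\frac1T\sum_{r=1}^Tw_r$.

**Theorem 5.** *Algorithm 1 is $(\epsilon_s,\delta_s)$-private for all input vectors $v_r$. Suppose that they are hints for $u$ of scale $\nu$. Then, for every distribution $P$,*
$$\mathbb EF_P(\bar w)-F_P(u)\le2\nu\sqrt{\frac LT}+\frac{7B}{\sqrt T}+\frac{6B\kappa_s\sqrt d}{n_s}+2\gamma,$$
*where $\gamma=\sup_E\,(P(E)-BQ(E))$. Under Assumption 2, $\gamma=0$.*

The dimension appears only in the term paid by the source. The model $u$ need not minimize anything, and the loss need not be smooth. The last term shows that a small violation of Assumption 2 has a small cost.

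Several ingredients have precedents. Updating a model and weights together is standard for stochastic saddle points (Nemirovski et al. 2009). The capped weights come from MadaBoost (Domingo and Watanabe 2000), and bounded weights underlie private boosting (Bun, Carmosino, and Sorrell 2020). Xie et al. (2023) reweight data against an exactly known reference model. Nikolov, Talwar, and Zhang (2013) remove privacy noise from linear queries by projection. Theorem 5 provides such a noise reduction for a model under an arbitrary convex loss.

### 3.3 Proposed Reverse Transfer Approach

One Gaussian message can be split into any number of independent, noisier hints. This gives the complete procedure.

> **Algorithm 2** Reverse Hypothesis Transfer
>
> *in the target domain*
>
> 1. Set $\lambda=(\kappa_t\sqrt L/n_t)^{1/2}$ and $\sigma=2\kappa_t/(\lambda n_t)$. Obtain $\hat w$ from (2).
> 2. Send $v\sim\mathcal N(\hat w,\sigma^2I)$.
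>
> *in the source domain*
>
> 3. Set $T=\lceil4B^2\max\{1,\sigma^{-2}\}\rceil$ and $\nu=\sigma\sqrt T$.
> 4. Draw independent $\xi_1,\dots,\xi_T\sim\mathcal N(0,I)$, with average $\bar\xi$. Set $v_r=v+\nu(\xi_r-\bar\xi)$.
> 5. **Return** Denoise$(S,v_1,\dots,v_T,\nu)$.

**Algorithm Analysis.** Steps 1–2 are ordinary output perturbation. The source uses $Tn_s$ subgradient evaluations. Our main guarantee is the following.

**Theorem 6.** *Algorithm 2 is $(\epsilon_t,\delta_t)$-private for $D$ and $(\epsilon_s,\delta_s)$-private for $S$. Under Assumptions 1 and 2, its error is at most*
$$9\lambda+\frac{6B\kappa_s\sqrt d}{n_s}=O\!\left(\frac{(\ln B\cdot\ln(1/\delta_t))^{1/4}}{\sqrt{N_t}}+\frac{\sqrt{d\ln(1/\delta_s)}}{N_s}\right).$$

For constant $\epsilon_t$, the target's term is the non-private rate up to logarithms. Each party's privacy holds even if the other deviates from the protocol.

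Guo et al. (2018) require pure privacy, that is, $\delta_s=\delta_t=0$. A different choice of hints keeps the target's cost dimension-free in that case too.

**Corollary 7.** *For $0<\alpha\le1/2$, a reverse protocol with pure privacy has error $O(\alpha)$ whenever $n_t\ge CB^2/(\epsilon_t^2\alpha^4)$ and $N_s\ge Cd\sqrt{\ln(n_s/\alpha)}/\alpha$.*

## 4 Optimality

Algorithm 2 exchanges only two vectors. Neither further interaction nor a trusted curator can substantially improve on it. Define
$$\mathcal R=\min\left\{1,\ \frac1{\sqrt{n_t}}+\min\left\{\frac{\sqrt d}{N_t},\ \frac{(\ln B)^{1/4}}{\sqrt{N_t}}+\frac{\sqrt d}{N_s}\right\}\right\}.$$

**Theorem 8.** *Let $d\ge2$. There is a loss satisfying Assumption 1 for which every curator has error at least $c\mathcal R$. For every loss satisfying Assumption 1, either Algorithm 2 or the target-only method of Proposition 2 has error at most $C\mathcal R\sqrt{\ln(1/\delta)}$, where $\delta=\min\{\delta_s,\delta_t\}$.*

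The choice between the two methods depends only on known parameters. For constant $B$, a lower bound of order $1/\sqrt{N_t}$ already appears in Ullah et al. (2024).

Table 1 compares the methods when $d\ge\alpha^{-2}\ln B$. It omits constants and factors of $\ln(1/\delta)$.

Table 1: Sample sizes for error $\alpha$.

| Method | $N_t$ | $N_s$ |
|---|---|---|
| Target alone | $\sqrt d/\alpha$ | none |
| Forward transfer | below $c\sqrt d/\alpha$ | $B^{\Omega(1/\alpha^2)}\sqrt d/\alpha$ necessary |
| Reverse transfer | $\sqrt{\ln B}/\alpha^2$ | $\sqrt d/\alpha$ |
| Trusted curator | $\sqrt{\ln B}/\alpha^2$ | $\sqrt d/\alpha$ |

## 5 Conclusion and Future Works

For convex learning with a source that covers the target, exchanging private models is as good as pooling the data with a curator, provided that the target speaks first. In the customary direction, the same benefit can require exponentially more source data.

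Three questions remain. The first is the optimal rate under pure privacy, since Corollary 7 is not claimed to be tight. The second is the exact gap between the two directions for the logistic loss. The third is whether structured non-convex models can be denoised, since (3) fails for them.

## References

- Auddy, A.; Cai, T. T.; and Chakraborty, A. 2024. Minimax and adaptive transfer learning for nonparametric classification under distributed differential privacy constraints. arXiv:2406.20088.
- Bassily, R.; Feldman, V.; Talwar, K.; and Thakurta, A. 2019. Private stochastic convex optimization with optimal rates. *NeurIPS*.
- Beimel, A.; Nissim, K.; and Stemmer, U. 2015. Learning privately with labeled and unlabeled examples. *SODA*.
- Block, A.; Bun, M.; Desai, R.; Shetty, A.; and Wu, S. 2024. Oracle-efficient differentially private learning with public data. arXiv:2402.09483.
- Bun, M.; Carmosino, M.; and Sorrell, J. 2020. Efficient, noise-tolerant, and private learning via boosting. *COLT*.
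- Bun, M., and Steinke, T. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Bun, M.; Ullman, J.; and Vadhan, S. 2014. Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Chaudhuri, K.; Monteleoni, C.; and Sarwate, A. 2011. Differentially private empirical risk minimization. *JMLR* 12.
- Domingo, C., and Watanabe, O. 2000. MadaBoost: A modification of AdaBoost. *COLT*.
- Duchi, J.; Jordan, M.; and Wainwright, M. 2018. Minimax optimal procedures for locally private estimation. *JASA* 113.
- Dwork, C., and Roth, A. 2014. *The Algorithmic Foundations of Differential Privacy*.
- Dwork, C.; Smith, A.; Steinke, T.; Ullman, J.; and Vadhan, S. 2015. Robust traceability from trace amounts. *FOCS*.
- Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.
- Guo, X.; Yao, Q.; Tu, W.; Chen, Y.; Dai, W.; and Yang, Q. 2018. Privacy-preserving transfer learning for knowledge sharing. arXiv:1811.09491.
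- Kovačević, F.; Cyffers, E.; Sarao Mannelli, S.; and Mondelli, M. 2026. High-dimensional asymptotics and dataset selection for private transfer learning. arXiv:2610.02578.
- Kuzborskij, I., and Orabona, F. 2013. Stability and hypothesis transfer learning. *ICML*.
- Li, M.; Tian, Y.; Feng, Y.; and Yu, Y. 2024. Federated transfer learning with differential privacy. arXiv:2403.11343.
- McSherry, F., and Talwar, K. 2007. Mechanism design via differential privacy. *FOCS*.
- Nemirovski, A.; Juditsky, A.; Lan, G.; and Shapiro, A. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19.
- Nikolov, A.; Talwar, K.; and Zhang, L. 2013. The geometry of differential privacy: The sparse and approximate cases. *STOC*.
- Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; and Sridharan, K. 2010. Learnability, stability and uniform convergence. *JMLR* 11.
- Song, S.; Steinke, T.; Thakkar, O.; and Thakurta, A. 2021. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*.
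- Ullah, E.; Menart, M.; Bassily, R.; Guzmán, C.; and Arora, R. 2024. Public-data assisted private stochastic optimization: Power and limitations. arXiv:2403.03856.
- Xie, S. M., et al. 2023. DoReMi: Optimizing data mixtures speeds up language model pretraining. *NeurIPS*.
- Zhou, Y.; Wu, Z. S.; and Banerjee, A. 2021. Bypassing the ambient dimension: Private SGD with gradient subspace identification. *ICLR*.

## Appendix A: Upper Bounds

### A.1 Proof of Theorem 5

**Privacy.** Fix the input vectors and the past iterates. The weight of a record then depends on that record alone, so $G_r$ has sensitivity $2B/n_s$. By the choice of $\tau$, the whole sequence of iterates is $(\epsilon_s,\delta_s)$-private.

For accuracy, put $\sigma=\nu/\sqrt T$ and $\Theta=\Theta_{T+1}$. The recursion defines $\Theta(z)$ for every possible record $z$, as a function of the hints and iterates. We may assume $B\le n_s$, since otherwise the bound exceeds 2. Since $L\le B^2$, $V\ge4$ and $T\ge4B^2$, we have $\eta\le1/4$.

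**Step 1: descent.** Projection gives
$$\|w_{r+1}-u\|^2\le\|w_r-u\|^2-2\beta\langle G_r+\tau\zeta_r,w_r-u\rangle+\beta^2\|G_r+\tau\zeta_r\|^2.$$
Sum over $r$, take expectations and use $\|G_r\|\le B$. This yields
$$\frac1T\sum_r\mathbb E\langle G_r,w_r-u\rangle\le\sqrt{\frac{B^2+d\tau^2}T}\le\Xi:=\frac B{\sqrt T}+\frac{2B\kappa_s\sqrt d}{n_s}.\tag{4}$$

**Step 2: scores of source records.** Let $H(x)=\int_{-\infty}^x\min\{e^y,B\}\,dy$. Then $H(0)=1$ and $H(x)\ge B(x-\ln B)_+$. The ratio $H'(x+y)/H'(x)$ is at most $e^y$ for $y\ge0$ and at least $e^y$ for $y\le0$. Integrating gives, for every real $a$,
$$H(x+a)\le H(x)+H'(x)(e^a-1).\tag{5}$$

Let $\mathbb E_r$ denote expectation given $S$ and all randomness before round $r$. Fix $z\in S$. Put $a=\Theta_{r+1}(z)-\Theta_r(z)$ and $q=\langle g(w_r,z),w_r-u\rangle\in[-2,2]$. Since $v_r$ is fresh,
$$\mathbb E_re^a\le\exp(\eta q+\eta^2\nu^2/2-\eta^2V)=\exp(\eta q-4\eta^2)\le1+\eta q.$$
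The last step uses $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.

Note that $H'(\Theta_r(z))$ is exactly the weight of $z$ in $G_r$. Average (5) over $S$, sum over $r$ and apply (4):
$$\mathbb E\,\frac1{n_s}\sum_{z\in S}H(\Theta(z))\le1+\eta\sum_r\mathbb E\langle G_r,w_r-u\rangle\le1+\eta T\Xi.\tag{6}$$

**Step 3: the score of a fixed record.** For any fixed $z$,
$$\Theta(z)=\eta\sum_r\langle g(w_r,z),w_r-u\rangle-\eta\sum_r\langle g(w_r,z),v_r-u\rangle-\eta^2VT.$$
The middle term is a martingale with variance at most $\eta^2\nu^2T=(\eta T\sigma)^2$. Hence $\mathbb E\,\Theta(z)_+^2\le\Lambda^2$, where $\Lambda=\eta T(2+\sigma)$. By (3) and Jensen's inequality,
$$\eta T\big(\mathbb E\ell(\bar w,z)-\ell(u,z)\big)-\eta^2VT\le\mathbb E\Theta(z)\le2\eta T.\tag{7}$$

**Step 4: from the source to the target.** Let $X(z)=(\Theta(z)-\ln B)_+$. Let $P_1=\min\{P,BQ\}$, a measure of mass $1-\gamma$. For any $R>0$, we have $X\le\min\{X,R\}+X^2/(4R)$. The function $X$ is a private output of $S$, so (1) applies to $\min\{X,R\}$. Using $P_1\le BQ$, $e^{\epsilon_s}\le e$, $BX\le H(\Theta)$ and (6), we get
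$$\mathbb E\int X\,dP_1\le e(1+\eta T\Xi)+B\delta_sR+\frac{\Lambda^2}{4R}.$$
For $R=\Lambda/(2\sqrt{B\delta_s})$, the last two terms sum to $\Lambda\sqrt{B\delta_s}$.

Integrate (7) against $P$. Use $\Theta\le\ln B+X$ on $P_1$, and $\mathbb E\Theta\le2\eta T$ on $P-P_1$. Dividing by $\eta T$ gives
$$\mathbb EF_P(\bar w)-F_P(u)\le\eta V+\frac L{\eta T}+e\,\Xi+(2+\sigma)\sqrt{B\delta_s}+2\gamma.$$
The first two terms sum to $2\sqrt{LV/T}\le\sigma\sqrt{2L}+4B/\sqrt T$. Also $\sqrt{B\delta_s}\le B/(10n_s)\le1/10$. Collecting terms proves the theorem. ∎

### A.2 Proof of Theorem 6

The message $v$ is private by Proposition 1 and the choice of $\sigma$. The reply is private by Theorem 5.

Suppose that steps 3–5 receive $v\sim\mathcal N(u,\sigma^2I)$, for any $u\in\mathcal W$ and $\sigma>0$. The vectors $v_r$ are jointly Gaussian with mean $u$, and
$$\operatorname{Cov}(v_r,v_{r'})=\big(\sigma^2+\nu^2(\mathbf 1[r=r']-1/T)\big)I=\nu^2\mathbf 1[r=r']\,I.$$
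They are therefore hints of scale $\nu$. Since $7B/\sqrt T\le3.5\sigma\le2\sigma\sqrt L$, Theorem 5 gives
$$\mathbb EF_P(\bar w)-F_P(u)\le4\sigma\sqrt L+6B\kappa_s\sqrt d/n_s.\tag{8}$$
Apply (8) conditionally on $D$, with $u=\hat w$. Here $4\sigma\sqrt L=8\lambda$. Proposition 1 bounds the expected excess risk of $\hat w$ by $\lambda/2+2\lambda/(\kappa_t\sqrt L)\le\lambda$. ∎

### A.3 Proof of Corollary 7

Put $T=\lceil4B^2/(\epsilon_t\alpha)^2\rceil$. The target forms $T$ disjoint groups of $\lceil\alpha^{-2}\rceil$ records and solves (2) on each, with $\lambda=\alpha$. By convexity and Proposition 1, the common mean $u$ of these solutions has excess risk at most $3\alpha$.

Each solution is released through a Gaussian version of the randomizer of Duchi, Jordan, and Wainwright (2018). First round it without bias to a random unit vector $h$. Then draw $\xi$ with density $1+\omega\operatorname{sign}\langle\xi,h\rangle$ relative to $\mathcal N(0,I)$, where $\omega=\tanh(\epsilon_t/2)$. Send $\sqrt{\pi/2}\,\xi/\omega$.

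This is $\epsilon_t$-private because $(1+\omega)/(1-\omega)=e^{\epsilon_t}$ and the groups are disjoint. The vectors sent are independent with mean $u$. As the density above is at most 2, they are hints of scale $O(1/\epsilon_t)$.

The source uses a standard conversion to pure privacy. Let $\mathcal M$ be an $\alpha$-net of $\mathcal W$ with $|\mathcal M|\le(3/\alpha)^d$. Run Algorithm 1 with budget $\epsilon_s/2$ and
$$\delta=\min\{(10n_s)^{-2},\ \alpha\epsilon_s/(2|\mathcal M|)\}.$$
Round the result to $\mathcal M$, and with probability $\alpha$ replace it by a uniform point of $\mathcal M$. Every output has probability at least $\alpha/|\mathcal M|$. Its probabilities on neighboring datasets thus have ratio at most $e^{\epsilon_s/2}+\epsilon_s/2\le e^{\epsilon_s}$.

The conversion adds at most $3\alpha$ to the risk. Since $\ln(1/\delta)=O(d\ln(n_s/\alpha))$, Theorem 5 gives error $O(\alpha)$. ∎

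### A.4 Proof of Theorem 3(b)

The source guesses the target's message. Put $\sigma=\alpha/\sqrt L$ and $K=\lceil e^{2/\sigma^2}\rceil=B^{O(1/\alpha^2)}$. Split $S$ into $K$ equal parts, each large enough that the last term of (8) is at most $\alpha$. On each part, run steps 3–5 of Algorithm 2 with an independent $v\sim\mathcal N(0,\sigma^2I)$. Publish the $K$ models. This is private because the parts are disjoint.

Let $w^*$ minimize $F_P$. With input $\mathcal N(w^*,\sigma^2I)$, a run would have excess risk at most $10\alpha$ with probability at least $1/2$, by (8) and Markov's inequality. The likelihood ratio of this input to the actual input has second moment at most $e^{1/\sigma^2}$. By Cauchy–Schwarz, each actual run succeeds with probability at least $e^{-1/\sigma^2}/4$. All runs fail with probability at most $\exp(-e^{1/\sigma^2}/4)\le4\alpha$.

The target selects a model by the exponential mechanism (McSherry and Talwar 2007), applied to the empirical mean of $\ell(w,z)-\ell(0,z)\in[-1,1]$. Selection adds $O(\ln K/N_t)$ to the expected risk, and sampling error adds $O(\sqrt{\ln K/n_t})$. Both are $O(\alpha)$. Rescaling $\alpha$ finishes the proof. ∎

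## Appendix B: Lower Bounds

We use the fingerprinting method (Bun, Ullman, and Vadhan 2014; Dwork et al. 2015) in the following form. A *sign vector with mean $\theta$* has independent $\pm1$ coordinates with the given means.

**Lemma 9.** *(i) Let $\theta$ be uniform on $[-1,1]$. Given $\theta$, let $x_1,\dots,x_k$ be independent signs with mean $\theta$. If $f$ is a bounded randomized function of these signs, then $\mathbb E[f\sum_i(x_i-\theta)]=2\mathbb E[f\theta]$.*

*(ii) In the setting of (1), let $\epsilon\le1$, $|Y|\le R$, and $\mathbb EY(a,z')=0$ for every fixed $a$. Then $\mathbb EY(A,z)\le2\epsilon\,\mathbb E|Y(A,z')|+2\delta R$.*

*Proof.* Part (i) follows from the posterior mean $\mathbb E[\theta\mid x]=\sum_ix_i/(k+2)$. For (ii), the positive and negative parts of $Y(A,z')$ both have mean $\mathbb E|Y(A,z')|/2$. Apply (1) to each, and use $\sinh\epsilon\le2\epsilon$. ∎

Below, (i) is applied to one coordinate of $\theta$ at a time, conditionally on all other parameters and data entries. Part (ii) is applied conditionally on $\theta$, and on any other parameter that the relevant records depend on. We also use $n_j\delta_j\le1/100$. For $\theta$ uniform on $[-1,1]^k$, we have $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt k=\sqrt k/2$.

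### B.1 Proof of Theorem 3(a)

The target's data will select one of exponentially many estimation problems. The maximum over a code in the loss below follows an idea of Feldman (2016).

**The loss.** Fix integers $m,b\ge1$ with $2^b\le B$ and $mb\le d/2$. Put $k=d-mb$, and write $w=(w',w'')\in\mathbb R^{mb}\times\mathbb R^k$. Divide $w'$ into blocks $w'_1,\dots,w'_m$ of length $b$.

Choose $c_1,\dots,c_K\in\{\pm1/\sqrt{mb}\}^{mb}$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, a maximal such family has $K\ge e^{mb/8}$. There are three types of records:

- A *null* record has loss 0.
- An *address* $(l,y)\in[m]\times\{\pm1\}^b$ has loss $-\langle w'_l,y\rangle/(2\sqrt b)$.
- A *payload* $(x^1,\dots,x^K)\in(\{\pm1\}^k)^K$ has loss
$$\frac12\max_j\left(\langle w',c_j\rangle-\frac{\langle w'',x^j\rangle}{3\sqrt k}\right).$$

Assumption 1 holds for all three.

**The distributions.** Draw $\theta^1,\dots,\theta^K$ uniformly from $[-1,1]^k$ and $J$ uniformly from $[K]$, all independently. In a payload, the $x^j$ are independent sign vectors with means $\theta^j$. Set
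$$p=\min\left\{\frac1{2\sqrt m},\ \frac{\sqrt k}{10(N_t+N_s/\sqrt K)}\right\}.$$

Under $P$, payloads have probability $p$ and addresses have probability $p\sqrt m$. In an address, $l$ is uniform and $y$ is the sign pattern of block $l$ of $c_J$. Under $Q$, payloads have probability $p/B$ and addresses have probability $p\sqrt m$, with $l$ and $y$ both uniform. All remaining mass is null. Then $P\le BQ$, and $Q$ does not depend on $J$.

**The risk.** Addresses contribute $-\frac p2\langle w',c_J\rangle$ to $F_P$. Keeping only term $J$ of the maximum gives
$$F_P(w)\ge-\frac p{6\sqrt k}\langle w'',\theta^J\rangle.$$
Equality holds at $w=(\frac45c_J,\frac35\theta^J/\|\theta^J\|)$. Indeed, there term $J$ is always at least $3/5$, and every other term is at most $3/5$. Thus
$$\mathbb E[F_P(\bar w)-F_P^*]\ge\frac p6\left(0.3-\frac{\mathbb E\langle\bar w'',\theta^J\rangle}{\sqrt k}\right).\tag{9}$$

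**The correlation.** For each record $i$ of either dataset, let $Y_i=\langle\bar w'',x_i^J-\theta^J\rangle$ if it is a payload, and $Y_i=0$ otherwise. Then $|Y_i|\le2\sqrt k$, and Lemma 9(i) gives
$$2\,\mathbb E\langle\bar w'',\theta^J\rangle=\sum_i\mathbb EY_i.$$
For a fresh payload, the inner product defining $Y_i$ has mean zero and variance at most 1. By Lemma 9(ii), each target record contributes at most $2\epsilon_tp+4\delta_t\sqrt k$.

Source records contribute much less. Let $A$ be the source's message, including any shared randomness. Define $h_j=\mathbb E[\bar w''\mid A,\theta,J=j]$, so that $\|h_j\|\le1$. The index $J$ is independent of $(\theta,S,A)$. Given $(A,\theta,J)$, the output is independent of $S$. For a source record, therefore,
$$\mathbb EY_i=\mathbb E\left[\mathbf 1[i\text{ is a payload}]\ \frac1K\sum_j\langle h_j,x_i^j-\theta^j\rangle\right].$$
Given $\theta$, the $h_j$ are functions of the private message $A$. For a fresh payload, the average over $j$ has mean zero and variance at most $1/K$. Lemma 9(ii) now gives $\mathbb EY_i\le2\epsilon_sp/(B\sqrt K)+4\delta_s\sqrt k$.

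Summing over all records,
$$\mathbb E\langle\bar w'',\theta^J\rangle\le p\,(N_t+N_s/\sqrt K)+0.04\sqrt k\le0.14\sqrt k.$$
By (9), the error is at least $p/40$.

**The parameters.** Take $b=\lfloor\log_2B\rfloor$ and $m=\lfloor(100\alpha)^{-2}\rfloor$. Then $mb\le d/2$ and $\sqrt K\ge B^{c/\alpha^2}$. Error at most $\alpha$ requires $p\le40\alpha$, whereas $1/(2\sqrt m)\ge50\alpha$. Hence $N_t+N_s/\sqrt K\ge\sqrt{d/2}/(400\alpha)$, which proves the claim. ∎

### B.2 Proof of Proposition 4

Put $m=\lfloor(10\alpha)^{-2}\rfloor$. Independently draw uniform $\theta^1,\dots,\theta^m\in[-1,1]^d$ and uniform signs $a_1,\dots,a_m$. A record has a uniform cluster $j\in[m]$ and features $x/\sqrt d$, where $x$ is a sign vector with mean $\theta^j$. Its label is $a_j$ under $P$ and uniform under $Q$. We may reveal the clusters to the protocol.

With $\mu=\sum_ja_j\theta^j$, the excess risk is $(\|\mu\|-\langle\bar w,\mu\rangle)/(m\sqrt d)$. Each coordinate of $\mu$ has variance $m/3$ and fourth moment at most $m^2/3$. By Hölder's inequality its mean absolute value is at least $\sqrt m/3$. Thus $\mathbb E\|\mu\|\ge\sqrt{md}/3$.

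Lemma 9(i) gives $2\mathbb E\langle\bar w,\mu\rangle=\sum_i\mathbb E\,a_{j_i}\langle\bar w,x_i-\theta^{j_i}\rangle$, summed over both datasets. Each target record contributes at most $2\epsilon_t+4\delta_t\sqrt d$. For a source record, replace $a_j\bar w$ by $h_j=\mathbb E[a_j\bar w\mid A,\theta]$, as in B.1. Bessel's inequality gives $\sum_j\|h_j\|^2\le1$, so the record contributes at most $2\epsilon_s/\sqrt m+4\delta_s\sqrt d$. Hence
$$\mathbb E\langle\bar w,\mu\rangle\le N_t+2N_s/\sqrt m+0.04\sqrt d.$$
Error at most $\alpha\le1/(10\sqrt m)$ then forces $N_t+2N_s/\sqrt m\ge\sqrt{md}/6$. ∎

### B.3 Proof of Theorem 8

The upper bound follows from Proposition 2 and Theorem 6. For the lower bound, it suffices to prove each of the following three bounds up to a constant, because their sum is at least $\mathcal R$.

**The bound $1/\sqrt{n_t}$.** Use records $z=\pm1$ and the loss $-z\langle w,e_1\rangle$. Let $Q$ be uniform, and let $P$ have mean $\pm a$ with $a=1/(4\sqrt{n_t})$. By Pinsker's inequality, the two laws of $D$ are within total variation $1/2$. For one of them, the first coordinate of $\bar w$ is zero or has the wrong sign with probability at least $1/4$. The error is at least $a/4$.

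**The bound $\min\{1,\sqrt d/N_t,\sqrt d/N_s\}$.** Use B.1 with $m=b=K=1$. Lemma 9(ii) now applies directly to source records with $A=\bar w$, so the argument holds for any curator. The error is at least $p/40$, which has the required order.

**The bound $\min\{1,\sqrt d/N_t,(\ln B)^{1/4}/\sqrt{N_t}\}$.** Put
$$b=\min\{d,\lfloor\log_2B\rfloor\},\quad m=\min\{\lfloor d/b\rfloor,\lceil N_t/\sqrt b\rceil\},\quad p=\min\{1/m,\sqrt b/(4N_t)\}.$$
Use $m$ blocks $w^1,\dots,w^m$ of length $b$, and ignore the other coordinates. Draw $\theta=(\theta^1,\dots,\theta^m)$ uniformly from $[-1,1]^{mb}$.

For each $j\in[m]$, with probability $p$ a record is $(j,x)$ and has loss $-\langle w^j,x\rangle/\sqrt b$. Otherwise it is null. The sign vector $x$ has mean $\theta^j$ under $P$ and mean zero under $Q$. Thus $P\le2^bQ\le BQ$, and $S$ is independent of $\theta$.

The excess risk is $\frac p{\sqrt b}(\|\theta\|-\langle\bar w,\theta\rangle)$. Apply Lemma 9 to the target records with $Y=\langle\bar w^j,x-\theta^j\rangle$, and $Y=0$ on null records. We have $|Y|\le2\sqrt b$. For a fresh record and any fixed output, $\mathbb E|Y|\le p\sum_j\|\bar w^j\|\le p\sqrt m$. Therefore
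$$\mathbb E\langle\bar w,\theta\rangle\le N_tp\sqrt m+0.02\sqrt b\le0.27\sqrt{mb}.$$
The error is thus at least
$$0.23\,p\sqrt m\ \ge\ c\min\{1,\ \sqrt d/N_t,\ b^{1/4}/\sqrt{N_t}\}.$$
If $b=\lfloor\log_2B\rfloor$, this is the required bound. If $b=d$, the third term is at least the minimum of the first two, and the required bound follows again. ∎
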